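# Tight Feasibility Bounds for the Iterates of Dual Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that must meet statistical requirements are often trained by dual ascent and deployed at the last iterate. Elenter, Chamon and Ribeiro (2024) studied this method for model classes that approximate a convex class to within $\nu$. They proved that Lagrangian minimizers at *optimal* dual variables violate the $m$ constraints by $O(\sqrt{m\nu})$, multiplied by condition numbers. We determine how far this guarantee can be improved and how much of it extends to the last iterate. At optimal dual variables, both $\sqrt m$ and the condition numbers can be removed, $\sqrt\nu$ cannot, and we find the exact constant. The last iterate is worse by an unbounded factor. With normalized step size $\gamma\le 1/2$, its worst-case long-run violation is $\Theta(\sqrt{\nu(1+\gamma\log m)})$. An error $\rho$ in the Lagrangian minimization adds $\Theta(\sqrt{\rho(1+\log m)})$, however small the step size. The lower bounds come from recurring oscillations in well-conditioned least-squares problems with linear constraints. The upper bounds need neither smoothness nor linear independence of the constraints.

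## 1 Introduction

Fairness, safety and robustness requirements can be written as constraints on the risks of a model. Dual ascent handles them by alternating between unconstrained training and multiplier updates. For non-convex models, its classical guarantees apply to a predictor that randomizes over the iterates (Agarwal et al., 2018; Cotter et al., 2019; Chamon et al., 2023). Practitioners usually keep only the last one.

Elenter et al. (2024) justified this practice by comparing the learning problem with a convex problem over functions. Their bounds cover optimal dual variables and the iterate with the best dual value. They give no lower bound, and they examine the last iterate only in experiments. Later work applies the same comparison to parametrized multipliers (Boero et al., 2026), or obtains a single good model by changing the algorithm, through augmented Lagrangians (Boero et al., 2025) or averaged or regularized multipliers (Lu et al., 2026). For convex problems, Necoara et al. (2015) analyze a last primal iterate when the inner accuracy is tuned to the target accuracy. In learning, that accuracy is limited by the model class.

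Dual ascent is a subgradient method, and the last iterate of such methods is well understood in *function value*. After $T$ steps it loses a factor $\log T$ (Shamir and Zhang, 2013; Harvey et al., 2019). With a constant step in fixed dimension, it loses a factor linear in the dimension (Beretta et al., 2026). Converting these dual gaps into feasibility bounds costs $\sqrt{\log T}$ or $\sqrt m$. Moreover, a large dual gap does not imply a large violation, so the corresponding lower bounds do not transfer.

We show that the true cost is $\sqrt{\log m}$, with no growth in $T$. Our main construction satisfies every assumption of Elenter et al. (2024). Started at zero, dual ascent meets a unique Lagrangian minimizer at each step and runs through a periodic sequence of models. In every period, one constraint is violated by order $\sqrt{\nu\log m}$ for polynomially many consecutive iterations, although optimal dual variables give $O(\sqrt\nu)$. We prove a matching upper bound, including the dependence on the step size and the oracle error.

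## 2 Constrained Learning

### 2.1 Parametrized and unparametrized problems

Let $\mathcal F$ be a convex, compact subset of an $L^2$ space, and let $\mathcal F_\theta\subseteq\mathcal F$ be a closed, possibly non-convex, model class. Given risks $\ell_0$ and $\ell=(\ell_1,\dots,\ell_m)$, consider

$$P_p^\star=\min_{f\in\mathcal F_\theta}\{\ell_0(f):\ell(f)\preceq0\},\qquad P_u^\star=\min_{\phi\in\mathcal F}\{\ell_0(\phi):\ell(\phi)\preceq0\}.$$

The *violation* of $f$ is $V(f)=\max\{0,\ell_1(f),\dots,\ell_m(f)\}$. Unmarked norms are $L^2$ or Euclidean, and logarithms are natural. We assume the following throughout.

**Assumption 2.1.** Each of $\ell_0,\dots,\ell_m$ is convex and $M$-Lipschitz on $\mathcal F$, and $\ell_0$ is $\mu_0$-strongly convex.

**Assumption 2.2.** Some $\phi\in\mathcal F$ has $\ell(\phi)\prec0$.

**Assumption 2.3.** Every element of $\mathcal F$ is within distance $\nu$ of $\mathcal F_\theta$.

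### 2.2 Dual ascent and its known guarantee

Let $L(f,\lambda)=\ell_0(f)+\langle\lambda,\ell(f)\rangle$ for $\lambda\succeq0$. Its minima over $\mathcal F_\theta$ and $\mathcal F$ are the concave dual functions $g_p$ and $g_u$. We write $\lambda_p^\star$ and $\lambda_u^\star$ for maximizers of these functions, and $\phi(\lambda)$ for the unique minimizer over $\mathcal F$. A *Lagrangian minimizer* means a minimizer over $\mathcal F_\theta$.

By convex duality, the $\lambda_u^\star$ form a nonempty compact set. Each satisfies $g_u(\lambda_u^\star)=P_u^\star$ and complementary slackness, and $\phi(\lambda_u^\star)$ is the solution $\phi^\star$ of the unparametrized problem. Put

$$\epsilon(\lambda)=M\nu(1+\|\lambda\|_1).$$

Dual ascent with step size $\eta$ and oracle error $\rho\ge0$ produces $f(t)\in\mathcal F_\theta$ and $\lambda(t)\succeq0$ such that

$$L(f(t),\lambda(t))\le g_p(\lambda(t))+\rho,\qquad \lambda(t+1)=[\lambda(t)+\eta\,\ell(f(t))]_+. \tag{1}$$

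Algorithm 1 of Elenter et al. (2024) is the case $\rho=0$, $\lambda(1)=0$. Let $G\in[M,\sqrt mM]$ be a Lipschitz constant of the vector map $\ell$; the value $\sqrt mM$ always qualifies. Since $g_u$ is $G^2/\mu_0$-smooth, we measure the step size by

$$\gamma=\eta G^2/\mu_0 .$$

We call a problem *regular* if it also meets the remaining hypotheses of Elenter et al. (2024):

- **(R1)** Some $\phi\in\mathcal F$ satisfies $\ell(\phi)\prec\min\{0,\ell(\phi(\lambda_p^\star)),\ell(f)\}$ for every $\lambda_p^\star$ and every Lagrangian minimizer $f$ at $\lambda_p^\star$.
- **(R2)** All risks are $\beta$-smooth.
- **(R3)** The Jacobian of $\ell$ at $\phi^\star$ has full row rank, with singular values at least $\sigma>0$.

For regular problems, their Theorem 3.1 states that every Lagrangian minimizer $f$ at $\lambda_p^\star$ obeys

$$\|\ell(f)-\ell(\phi^\star)\|_\infty\le M\Big[1+\frac M\sigma\frac\beta{\mu_0}(1+\Delta)\Big]\sqrt{\frac{2m\,\epsilon(\lambda_p^\star)}{\mu_0}}, \tag{2}$$

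where $\Delta=\max\{\|\lambda_u^\star\|_1,\|\lambda_p^\star\|_1\}$.

## 3 Feasibility at Optimal Dual Variables

We first find the best possible form of (2). The argument is short and provides the benchmark for the last iterate.

> **Theorem 3.1.** Every Lagrangian minimizer $f$ at an optimal dual variable $\lambda_p^\star$ satisfies
> $$\|\ell(f)-\ell(\phi^\star)\|_\infty\le M\|f-\phi^\star\|\le 2M\sqrt{2\epsilon(\lambda_p^\star)/\mu_0}. \tag{3}$$
> Conversely, fix $\Lambda\ge0$ and $\alpha\in(0,1/5)$ with $\alpha\Lambda\le1$. For all small $\nu$, some regular problem with two constraints has an optimal dual variable with $\|\lambda_p^\star\|_1\in[\Lambda,\Lambda+\alpha]$, and an associated Lagrangian minimizer whose violation is at least $1-5\alpha$ times the right-hand side of (3).

The constant in (3) is therefore exact at every multiplier size. Choosing a different multiplier, or breaking ties differently, does not improve the order $\sqrt\nu$.

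**Proposition 3.1.** For all small $\nu$, there is a regular problem with one constraint, $M=2$ and $\mu_0=\beta=\sigma=1$, in which every Lagrangian minimizer $f$, at every $\lambda\ge0$, satisfies

$$V(f)\ge\sqrt\nu\qquad\text{or}\qquad \ell_0(f)\ge P_p^\star+\sqrt\nu/4.$$

For $\rho=0$ and any step size, the first alternative occurs infinitely often along (1).

## 4 Last Iterate Feasibility

### 4.1 Matching lower and upper bounds

The bound (3) does not depend on $m$. Our main result shows that the last iterate admits no such bound, even with bounded multipliers and condition numbers.

> **Theorem 4.1.** Let $m\ge1$ and $\gamma\in(0,1/2]$. In each case below, there is a regular least-squares problem with at most $m$ linear constraints, $M=2$ and $\mu_0=\beta=\sigma=1$. It has a run of (1) with normalized step size $\gamma$, $\lambda(1)=0$ and $\sup_t\|\lambda(t)\|_1\le1$ that satisfies the stated bound.
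>
> **(a)** For $\rho=0$ and all small $\nu>0$,
> $$\limsup_{T\to\infty}V(f(T))\ge\tfrac1{50}\sqrt{\nu(1+\gamma\log m)}.$$
> **(b)** For $\nu=0$ and all small $\rho>0$,
> $$\limsup_{T\to\infty}V(f(T))\ge\tfrac1{50}\sqrt{\rho(1+\log m)}.$$
>
> If $\gamma\log m>12$ in (a), or $\log m>24$ in (b), the models $f(t)$ are periodic. In each period, one fixed constraint is violated by the stated amount on at least $m^{1/4}/2$ consecutive iterations. In case (a), every Lagrangian minimizer along the run is then unique, and all Lagrangian minimizers at optimal dual variables have violation at most $12\sqrt\nu$.

Here "small" may depend on $m$ and $\gamma$. Other values of $M$ and $\mu_0$ follow by rescaling. Because the same linear constraint is violated throughout a stretch, it does not help to average, randomize over, or select among the last $m^{1/4}/2$ iterates.

The next theorem shows that no problem behaves worse.

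> **Theorem 4.2.** Consider any run of (1) with $\gamma\le1/2$ and any $T>4\mu_0/(\eta M^2)$. Let $\Lambda=\max_{t\le T}\|\lambda(t)\|_1$, $\bar\epsilon=M\nu(1+\Lambda)$, $R=\|\lambda(1)-\lambda_u^\star\|$ and
> $$E=\frac{R}{\eta T}+M\sqrt{\frac{\bar\epsilon\,(1+\gamma\log m)+\rho\,(1+\log m)}{\mu_0}}.$$
> Then
> $$V(f(T))\le210E,\qquad \ell_0(f(T))\le P_p^\star+4\gamma\bar\epsilon+2\rho+210(1+\Lambda)E.$$

Like (2), this bound involves the size of the multipliers. For rich model classes, that size is controlled by the convex problem.

**Lemma 4.1.** Fix $\mathcal F$, the risks and $\zeta>0$. If $\nu$ and $\rho$ are small enough, every run with $\gamma\le1/2$ eventually stays within distance $\zeta$ of $\arg\max g_u$.

We may apply Theorem 4.2 from a late starting time. Hence, for small $\nu$ and $\rho$, the long-run bound holds with $\Lambda=1+\max\|\lambda_u^\star\|_1$.

Together, the theorems give the following worst-case violations. The first two rows are in units of $M\sqrt{M\nu(1+\Lambda)/\mu_0}$, where $\Lambda$ bounds the relevant multipliers. The third is in units of $M\sqrt{\rho/\mu_0}$.

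| Model | Worst-case violation |
|---|---|
| Minimizer at $\lambda_p^\star$ | exactly $2\sqrt2$ |
| Last iterate as $T\to\infty$, with $\rho=0$ | $\Theta(\sqrt{1+\gamma\log m})$ |
| Last iterate as $T\to\infty$, with $\nu=0$ | $\Theta(\sqrt{1+\log m})$ |

With an exact oracle, the worst-case guarantee for the last iterate has the order of (3) if and only if $\gamma=O(1/\log m)$. Oracle error behaves differently from approximation error: reducing the step size does not remove its logarithm.

### 4.2 Proof sketch

**Lower bound.** Constraints that share a coordinate push on it together, so a larger group reacts faster. Groups of sizes $4,16,\dots,4^J$ thus create $J\asymp\log m$ time scales. We perturb the groups in turn, slowest first, using a perturbation whose norm is always $O(a)$. The timing makes all $J$ groups overshoot by $a$ at once. One further constraint, the *witness*, reads their normalized sum and is violated by $a\sqrt J$.

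An inexact oracle can supply this perturbation when $a^2\asymp\rho$. To obtain it from an exact oracle, we add constraints whose multipliers cycle through the vertices of a simplex and act as a clock. At time $t$, the clock favors the $t$-th prescribed model by a margin of order $\gamma\nu$. This margin pays for $a^2\asymp\gamma\nu$.

Stages of geometrically decreasing length also drive the function-value lower bound of Beretta et al. (2026). The superposition of separated time scales is familiar from the failure of maximal regularity in the supremum norm (Baillon, 1980).

**Upper bound.** We cannot proceed by comparing $f(T)$ with $\phi^\star$, since their distance can be of order $\sqrt{\rho m}$ (Remark A.1). We compare $f(T)$ with its own recent past.

First, we show that the multipliers move by only $O(\sqrt n)$ over the last $n$ steps, apart from a transient. This follows by comparison with exact dual ascent on dyadic windows, where the errors form a geometric series. It bounds the average violation over the last $n\approx\mu_0/(\eta M^2)$ steps.

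Second, the suffix-averaging argument of Shamir and Zhang (2013) passes from this window to one of length $k\approx\mu_0/(\eta G^2)$, on which the models barely change. The cost is $\log(n/k)\le\log(2m)$.

## 5 Conclusion

We found the best form of the feasibility bound of Elenter et al. (2024) and the worst-case order of the violation of the last iterate. The last iterate is near-feasible at all late times, but it pays a factor $\sqrt{\log m}$ that optimal dual variables do not. A logarithmic reduction of the step size removes this factor for approximation error, though not for oracle error.

Our hard model classes are built for the purpose, so particular architectures may behave better. We have not optimized the constants in Section 4, and the upper bound does not cover stochastic dual updates or $\gamma>1/2$.

## A Appendix

### A.1 Basic inequalities

Let $e(f,\lambda)=L(f,\lambda)-g_u(\lambda)$. The function $L(\cdot,\lambda)$ is $\mu_0$-strongly convex and $M(1+\|\lambda\|_1)$-Lipschitz. Therefore

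$$e(f,\lambda)\ge\frac{\mu_0}2\|f-\phi(\lambda)\|^2,\qquad 0\le g_p(\lambda)-g_u(\lambda)\le\epsilon(\lambda). \tag{4}$$

The second statement is Lemma A.1 of Elenter et al. (2024). Expanding the definitions gives

$$\langle\lambda-w,\ell(f)-\ell(f')\rangle=e(f,\lambda)-e(f',\lambda)-e(f,w)+e(f',w). \tag{5}$$

Taking $f=\phi(\lambda)$ and $f'=\phi(w)$, and using (4), yields

$$\|\phi(\lambda)-\phi(w)\|\le(G/\mu_0)\|\lambda-w\|. \tag{6}$$

### A.2 Proof of Theorem 3.1: Upper bound

Write $\lambda=\lambda_p^\star$. By (4), $e(f,\lambda)\le\epsilon(\lambda)$. Since $\phi^\star$ is feasible,

$$L(\phi^\star,\lambda)\le P_u^\star=g_u(\lambda_u^\star)\le g_p(\lambda_u^\star)\le g_p(\lambda).$$

Thus $e(\phi^\star,\lambda)\le\epsilon(\lambda)$ too, and (4) gives

$$\max\{\|f-\phi(\lambda)\|,\ \|\phi^\star-\phi(\lambda)\|\}\le\sqrt{2\epsilon(\lambda)/\mu_0}. \tag{7}$$

The triangle inequality proves (3). ∎

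### A.3 The form of the examples

In all examples, $\phi=(x,z)\in\mathbb R^N\times\mathbb R$ and

$$\mathcal F=\{\|x\|\le r_0,\ 0\le z\le r_0\},\qquad \mathcal F_\theta=\{(x,z)\in\mathcal F: z\ge\nu\ \text{ or }\ x\in S\},$$

where $S$ is finite and $\nu\le r_0$. The class $\mathcal F_\theta$ is compact and connected, and it satisfies Assumption 2.3.

To read these as learning problems, identify $\mathbb R^{N+1}$ isometrically with $L^2$ of the uniform distribution on $N+1$ inputs. Our objectives are then half the mean squared error, up to an additive constant. Each constraint bounds the expected product of the prediction with an attribute.

**Lemma A.1.** Consider problems indexed by $\nu\to0$, with $\mathcal F,\ell,M,\mu_0$ fixed and $\ell(\phi^\star)\to0$. For small $\nu$, the $\lambda_p^\star$ are uniformly bounded and (R1) holds.

*Proof.* Fix $\phi_s\in\mathcal F$ with all constraint values at most $-\xi<0$. For small $\nu$, some $f_s\in\mathcal F_\theta$ has all constraint values at most $-\xi/2$. Then

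$$g_p(0)\le g_p(\lambda_p^\star)\le\ell_0(f_s)-\xi\|\lambda_p^\star\|_1/2,$$

so $\|\lambda_p^\star\|_1\le2M\operatorname{diam}(\mathcal F)/\xi$. By (7), the vectors $\ell(\phi(\lambda_p^\star))$ and $\ell(f)$ in (R1) tend to zero uniformly. Hence $\phi_s$ satisfies (R1). ∎

Except in Section A.4, we take $r_0=1/2$ and

$$\ell_0=\tfrac12\|x-x_0\|^2+\tfrac12(z+1)^2,\qquad \ell=Ax,$$

where $\|x_0\|\le1/2$ and the rows of $A$ have norm at most $2$. Then $M=2$ and $\mu_0=\beta=1$ are valid constants. Up to a term depending only on $\lambda$,

$$2L((x,z),\lambda)=\|x-y\|^2+2z+z^2,\qquad y=x_0-A^\top\lambda. \tag{8}$$

For $\nu>0$, this expression exceeds $2\nu$ whenever $z\ge\nu$.

### A.4 Proof of Theorem 3.1: Optimality of the constant

Take $N=2$, $r_0=\alpha$ and

$$\ell_0=\tfrac12(\|x\|^2+z^2)-\alpha x_1-\Lambda\alpha^2x_2+(1-4\alpha)z,$$

$$\ell_1=x_1,\qquad \ell_2=\alpha^2x_2+(1-4\alpha)z.$$

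All gradients have norm at most $1$ on $\mathcal F$, so we may take $M=\mu_0=1$. The constraint gradients are independent, and $(-\alpha/2,-\alpha/2,0)$ is strictly feasible. The origin minimizes $L(\cdot,(\alpha,\Lambda))$ over $\mathcal F$ and has $\ell=0$, so $\phi^\star=0$. By Lemma A.1, the problem is regular for small $\nu$.

Set $c=(1-4\alpha)(1+\Lambda)$, $r=\sqrt{2c\nu}$ and $S=\{(0,0),(2r,0)\}$, with $\nu$ small enough that $2r\le\alpha$. At $\lambda=(\alpha-r,\Lambda)$,

$$L=\tfrac12\|x-(r,0)\|^2+\tfrac12z^2+c(z-\nu).$$

This is nonnegative on $\mathcal F_\theta$ and vanishes on $S\times\{0\}$, so $g_p(\lambda)=0$. Since $g_p\le L(0,\cdot)=0$ everywhere, $\lambda$ is optimal.

The minimizer $(2r,0,0)$ has violation $2r$. Its ratio to the right-hand side of (3) is at least $\sqrt{(1-4\alpha)/(1+\alpha)}\ge1-5\alpha$. ∎

### A.5 Proof of Proposition 3.1: Arbitrary multipliers

Take $N=1$, $A=1$, $x_0=1/2$ and $S=\{\pm\sqrt\nu\}$, with $\nu\le1/16$. Here $\phi^\star=0$, and Lemma A.1 gives regularity for small $\nu$.

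Every Lagrangian minimizer has $|x|\ge\sqrt\nu$. Indeed, if $|y|\le\sqrt\nu$, a point of $S\times\{0\}$ makes (8) at most $\nu$, which beats all points with $z\ge\nu$. If $|y|>\sqrt\nu$, the nearer point of $S$ is closer to $y$ than any $x$ with $|x|<\sqrt\nu$.

If $x\ge\sqrt\nu$, the first alternative holds. If $x\le-\sqrt\nu$, comparison with the feasible model $(0,\nu)$ gives

$$\ell_0(x,z)-P_p^\star\ge\tfrac12(\sqrt\nu-\nu-\nu^2)\ge\sqrt\nu/4.$$

By symmetry of $\mathcal F_\theta$, the $x$-coordinate of a minimizer has the sign of $y=1/2-\lambda$ whenever $y\ne0$. If $x\le-\sqrt\nu$ at all late times, the multiplier would reach $0$ and stay there. But at $\lambda=0$ the minimizer has $x>0$, a contradiction. ∎

The sign property also shows that $\lambda(t)\le(1+\eta)/2$ when $\lambda(1)=0$.

### A.6 Proof of Theorem 4.1: Periodic violations

Let $K=\lceil1/(2\gamma)\rceil$, so that $1/2\le\gamma K\le1$. For an integer $J\ge1$ chosen in Step 6, put

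$$Q=K4^{J+1},\qquad \eta=\frac1Q,\qquad \tau=\eta4^J=\frac1{4K},\qquad n_j=K4^j,\qquad m_j=4^{J+1-j}.$$

Note that $\eta n_jm_j=1$ for $j=1,\dots,J$.

**Step 1: The constraints.** Write $x=(u,c,q)$ with $u\in\mathbb R^J$ and $c\in\mathbb R^Q$. The vector $q$ has one coordinate per constraint. Constraint $i$ equals $q_i$ plus one of the following linear forms:

- $u_j$, used $m_j$ times for each $j\le J$ (*group $j$*);
- $-J^{-1/2}\sum_ju_j$, used once (the *witness*);
- $c_k$, used $4^J$ times for each $k\le Q$ (the *clock*).

For part (b), omit $c$ and the clock constraints. The number $m'$ of constraints is at least $4^J$. It is at most $K16^{J+1}$ with the clock and at most $4^{J+1}$ without it.

The constraint matrix has the form $A=[B\ \ I]$, with rows of norm $\sqrt2$. Thus $AA^\top\succeq I$, and (R3) holds with $\sigma=1$.

The matrix $B^\top B$ is a diagonal matrix of norm $4^J$ plus a rank-one projection, so $4^J\le\|A\|^2\le4^J+2$. Take $G^2=\gamma Q\in[2\cdot4^J,4^{J+1}]$. Then $G\in[M,\sqrt{m'}M]$ and $\|A\|\le G\le2\|A\|$, and the normalized step size is $\gamma$.

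The point with $q=-\mathbf 1/(2\sqrt{m'})$ and all other coordinates zero is strictly feasible.

**Step 2: The prescribed models.** Let $h$ equal $1$ on $[-3,-1)$, $-1$ on $[-1,1)$, and $0$ elsewhere. Its primitive is

$$H(s)=\max\{0,\,2-|s+1|\}.$$

Let $t^\star=3n_J+1$ and $s_j(t)=(t-t^\star)/n_j$ for $1\le t\le Q$. From the standard basis of $\mathbb R^Q$, form the orthonormal vectors $v_1=\mathbf e_1$ and $v_t=-\mathbf e_t$ for $2\le t\le Q$. Extend $s_j(t)$ and $v_t$ with period $Q$.

For amplitudes $a,b>0$, define $x(t)=(u(t),c(t),0)$ and the target $x_0$ by

$$u_j(t)=a\,h(s_j(t)),\qquad c(t)=b(v_t-v_{t+1}),\qquad x_0=(0,\tau bv_1,0).$$

Without the clock, $x_0=0$. For small amplitudes, all these vectors have norm at most $1/2$.

Let $\lambda(t)$ be obtained by feeding $f(t)=(x(t),0)$ into the dual update, starting from $\lambda(1)=0$. We must show that each $f(t)$ is a valid oracle response at $\lambda(t)$.

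**Step 3: The multipliers.** The partial sums of the prescribed coordinates are

$$\sum_{t'<t}u_j(t')=a\,n_jH(s_j(t)),\qquad \sum_{t'<t}c(t')=b(v_1-v_t).$$

They are coordinatewise nonnegative and vanish after each full period. The projection therefore never alters the group or clock updates. Each multiplier in group $j$ equals $aH(s_j(t))/m_j$, and each multiplier attached to $c_k$ equals $\eta b(v_1-v_t)_k$.

The witness multiplier $\lambda_\circ(t)$ is $\eta$ times the largest sum of witness values over a possibly empty interval ending at $t-1$. These values sum to zero over a period. Bounding by their positive parts over one period gives

$$0\le\lambda_\circ(t)\le\eta\frac a{\sqrt J}\sum_{j=1}^J2n_j\le\frac{2a}3.$$

In particular, $\|\lambda(t)\|_1\le2aJ+a+2\tau b$, which is at most $1$ for small amplitudes. The three blocks of $y(t)=x_0-A^\top\lambda(t)$ are

$$y^u_j(t)=-aH(s_j(t))+\frac{\lambda_\circ(t)}{\sqrt J},\qquad y^c(t)=\tau bv_t,\qquad y^q(t)=-\lambda(t).$$

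**Step 4: The perturbation is bounded independently of $J$.** The function $h+H$ equals $s+4$ on $[-3,-1)$, equals $-s$ on $[-1,1)$, and vanishes elsewhere. Since $s_{j+1}=s_j/4$, at most one $s_j$ lies in $[-3,-1)$, and those in $[-1,1)$ form a geometric sequence. Hence

$$\sum_{j=1}^J\big(h(s_j(t))+H(s_j(t))\big)^2\le9+\frac{16}{15}<\Big(\frac{10}3\Big)^2.$$

It follows that $\|u(t)-y^u(t)\|\le10a/3+2a/3=4a$.

The squares of the group and witness multipliers sum to at most $\sum_j4a^2/m_j+4a^2/9<2a^2$. Thus the coordinates not associated with the clock contribute at most

$$18a^2\quad\text{to}\quad\|x(t)-y(t)\|^2. \tag{9}$$

For part (b), take $\mathcal F_\theta=\mathcal F$ and $a=\sqrt\rho/3$. By (8) and (9), $L(f(t),\lambda(t))-g_p(\lambda(t))\le9a^2=\rho$. The prescribed sequence is therefore a run of (1).

**Step 5: The clock makes the responses exact.** For part (a), take

$$S=\{x(1),\dots,x(Q)\},\qquad b^2=\nu,\qquad a^2=\frac{\tau\nu}{18}\ge\frac{\gamma\nu}{72}.$$

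By orthonormality,

$$\|c(t')-y^c(t)\|^2=\nu\big(2+\tau^2-2\tau\langle v_{t'}-v_{t'+1},v_t\rangle\big).$$

The inner product is $1$ if $t'\equiv t\pmod Q$ and is nonpositive otherwise. So every point of $S$ other than $x(t)$ has squared distance greater than $2\nu$ from $y(t)$.

The squares of the clock multipliers sum to at most $2\cdot4^J\eta^2b^2=2\tau\eta\nu$. Using (9), $\tau\le1/4$ and $\eta\le1/16$, we get

$$\|x(t)-y(t)\|^2\le\nu(2+\tau^2-2\tau)+\tau\nu+2\tau\eta\nu<2\nu.$$

Points with $z\ge\nu$ make (8) larger than $2\nu$. Hence $f(t)$ is the unique Lagrangian minimizer at $\lambda(t)$. By induction, the prescribed sequence is the only exact run from $\lambda(1)=0$.

**Step 6: The violation.** Let $j_0=\lfloor J/2\rfloor+1$. For $0\le t-t^\star<n_{j_0}$, every $u_j(t)$ is nonpositive, and $u_j(t)=-a$ for $j\ge j_0$. So the witness is violated by at least $a\sqrt J/2$ on $n_{j_0}\ge K2^{J+1}$ consecutive iterations of every period.

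In part (a), suppose $\gamma\log m>12$. Then $\log m>24$ and $K\le1/\gamma\le m^{1/4}$. Take the largest $J$ with $K16^{J+1}\le m$. It satisfies

$$J>\tfrac34\log_{16}m-2\ge\tfrac16\log m,\qquad K2^{J+1}\ge m^{1/4}/2.$$

The violation is thus at least

$$\tfrac12\sqrt{\gamma\nu\log m/432}\ge\tfrac1{50}\sqrt{\nu(1+\gamma\log m)}.$$

In part (b), suppose $\log m>24$ and take the largest $J$ with $16^{J+1}\le m$. The same estimates on $J$ and $K2^{J+1}$ hold. The violation is at least $\frac16\sqrt{\rho\log m/6}$, which exceeds the claimed bound.

**Step 7: Regularity and optimal dual variables.** Since the origin is feasible, $\|\phi^\star\|\le2\|x_0\|$. This tends to zero with $\nu$ in part (a) and equals zero in part (b). Lemma A.1, whose proof includes $\nu=0$, gives (R1).

In part (a), Lemma A.1 and (7) also give $\phi(\lambda_p^\star)\to0$ uniformly over the optimal dual variables. By (8), its $x$-block is the projection of $x_0-A^\top\lambda_p^\star$ onto the ball of radius $1/2$. For small $\nu$ this projection is interior, so it equals that vector, whose $q$-block is $-\lambda_p^\star$. Thus $\|\lambda_p^\star\|_1\le1$ for small $\nu$. The bound (3) is then at most $4\sqrt{8\nu}<12\sqrt\nu$.

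**Step 8: The remaining cases.** If $\gamma\log m\le12$ in part (a), use Section A.5 with $G=2$ and $\eta=\gamma/4$. The multiplier stays below $1$, and the violation is at least $\sqrt\nu$ infinitely often, which suffices.

If $\log m\le24$ in part (b), take that same run with $\nu$ replaced by $\nu'=\rho/2$. By (8), its responses minimize the Lagrangian over all of $\mathcal F$ to within $\nu'+\nu'^2/2\le\rho$. It is therefore a valid run for $\mathcal F_\theta=\mathcal F$. Its violation is at least $\sqrt{\rho/2}$ infinitely often, which again suffices. ∎

**Remark A.1.** Keep only the block $u$, with $x_0=0$, the $m=J$ constraints $2^{-j}u_j\le0$, and $\eta=1/K$ for any integer $K\ge8$. The models of Step 2 again give $y_j(t)=-aH(s_j(t))$. For $a=\sqrt\rho/3$ and small $\rho$, they form a valid run with $\mathcal F_\theta=\mathcal F$. Here $\phi^\star=0$, and $\|f(t)-\phi^\star\|$ reaches $\sqrt{\rho m}/3$ in every period.

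### A.7 One step of dual ascent

For the rest of the appendix, $\gamma\le1/2$. Let $U(w)=[w+\eta\ell(\phi(w))]_+$ be the exact unparametrized update.

**Lemma A.2.** Let $f\in\mathcal F_\theta$ satisfy $L(f,\lambda)\le g_p(\lambda)+\rho$, and let $\lambda^+=[\lambda+\eta\ell(f)]_+$. For every $w\succeq0$,

$$\|\lambda^+-U(w)\|^2\le\|\lambda-w\|^2+2\eta(\epsilon(\lambda)+\rho), \tag{10}$$

$$L(f,w)\le g_p(\lambda^+)+4\gamma\epsilon(\lambda)+2\rho+\frac{\|\lambda-w\|^2-\|\lambda^+-w\|^2}{2\eta}. \tag{11}$$

*Proof.* By (4) and (5),

$$\langle\lambda-w,\ell(f)-\ell(\phi(w))\rangle\le\epsilon(\lambda)+\rho-\frac{\mu_0}2\|f-\phi(w)\|^2.$$

The projection is nonexpansive. Expanding the square and using $\eta G^2\le\mu_0$ gives (10).

For (11), let $d=\lambda^+-\lambda$. The optimality condition of the projection gives

$$L(f,w)\le L(f,\lambda^+)+\frac{\|\lambda-w\|^2-\|\lambda^+-w\|^2-\|d\|^2}{2\eta}.$$

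Let $f'\in\mathcal F_\theta$ attain $g_p(\lambda^+)$, and write $e=e(f,\lambda)$ and $e'=e(f',\lambda)$. Then $e-e'\le\rho$ and $e\le\epsilon(\lambda)+\rho$. By (4), $\|f-f'\|^2\le4(e+e')/\mu_0$. Therefore

$$\begin{aligned}L(f,\lambda^+)-g_p(\lambda^+)-\frac{\|d\|^2}{2\eta}&=e-e'+\langle d,\ell(f)-\ell(f')\rangle-\frac{\|d\|^2}{2\eta}\\&\le e-e'+\frac{\eta G^2}2\|f-f'\|^2\\&\le(1-2\gamma)(e-e')+4\gamma e\\&\le4\gamma\epsilon(\lambda)+2\rho.\end{aligned}$$

Combining the last two displays proves (11). ∎

### A.8 Movement of the multipliers

The next lemma is a discrete form of the smoothing property of convex gradient flows (Brézis, 1973). Its proof uses a sharpened descent inequality of a known type (see Teboulle and Vaisbourd, 2023).

**Lemma A.3.** Let $w_{k+1}=U(w_k)$ and $d_k=\|w_{k+1}-w_k\|$. Then $d_k$ and $\|w_k-\lambda_u^\star\|$ are nonincreasing, and

$$N(N-1)\,d_N^2\le\|w_N-w_0\|^2.$$

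*Proof.* We use Lemma A.2 with $\mathcal F_\theta=\mathcal F$ and $\nu=\rho=0$. By (10), $U$ is nonexpansive. It fixes $\lambda_u^\star$ by feasibility and complementary slackness. This proves both monotonicity claims.

Fix $k<N$ and set

$$r=\ell(\phi(w_k)),\quad r'=\ell(\phi(w_{k+1})),\quad p=\frac{w_{k+1}-w_k}\eta,\quad \xi=r-p,\quad p'=r'-\xi.$$

The vector $\xi$ lies in the normal cone of the orthant at $w_{k+1}$. Hence $\langle\xi,p\rangle\ge0$ and $w_{k+1}=[w_{k+1}+\eta\xi]_+$. The latter identity gives $d_{k+1}\le\eta\|p'\|$.

Using (4), $\mu_0/G^2\ge\eta$ and $r-r'=p-p'$, we obtain

$$\begin{aligned}g_u(w_{k+1})-g_u(w_k)&=\eta\langle r',p\rangle+e(\phi(w_{k+1}),w_k)\\&\ge\eta\langle p',p\rangle+\frac\eta2\|p-p'\|^2\\&=\frac\eta2\big(\|p\|^2+\|p'\|^2\big)\ge\frac{d_N^2}\eta.\end{aligned}$$

Now sum (11) over the first $N$ steps, with $w=w_N$:

$$\|w_0-w_N\|^2\ge2\eta\sum_{k=1}^N\big(g_u(w_N)-g_u(w_k)\big)\ge2d_N^2\sum_{k=1}^N(N-k).\qquad∎$$

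**Lemma A.4.** In the notation of Theorem 4.2, let $s=\sqrt{2\eta(\bar\epsilon+\rho)}$. If $2\le n<T/2$, then for all $t,t'\in[T-n,T]$,

$$\|\lambda(t)-\lambda(t')\|\le\omega(n):=\frac{16nR}T+38s\sqrt n.$$

*Proof.* Iterating (10) gives, for times up to $T$,

$$\|\lambda(t+k)-U^k(\lambda(t))\|\le s\sqrt k,\qquad \|\lambda(t)-\lambda_u^\star\|\le R+s\sqrt t. \tag{12}$$

For $2\le N<T/2$, start an exact trajectory at $w_0=\lambda(T-2N)$, and let $a_N=\|w_{N+1}-w_N\|$. All its later steps have length at most $a_N$. By (12),

$$\|\lambda(t)-\lambda(t')\|\le|t-t'|\,a_N+2s\sqrt{2N}\qquad\text{for }t,t'\in[T-N,T]. \tag{13}$$

If $4N<T$, apply (13) at scale $2N$ to the times $T-2N$ and $T-N$. Together with (12), this gives

$$\|w_N-w_0\|\le Na_{2N}+5s\sqrt N.$$

If $4N\ge T$, the same inequality holds with the convention $a_{2N}=8R/T$, because

$$\|w_N-w_0\|\le2\|w_0-\lambda_u^\star\|\le2R+2s\sqrt{2N}.$$

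In both cases, Lemma A.3 yields

$$a_N\le(1-1/N)^{-1/2}\big(a_{2N}+5s/\sqrt N\big).$$

Apply this at $N=n,2n,4n,\dots$ until $4N\ge T$. The product of the prefactors is at most $2$, since $\prod_{i\ge1}(1-2^{-i})\ge1/4$. Therefore

$$a_n\le\frac{16R}T+\frac{10s}{\sqrt n}\sum_{i\ge0}2^{-i/2}\le\frac{16R}T+\frac{35s}{\sqrt n}.$$

Substituting into (13) finishes the proof. ∎

### A.9 Proof of Theorem 4.2: Last iterate upper bound

Set

$$k=\Big\lceil\frac{\mu_0}{\eta G^2}\Big\rceil,\qquad n=\Big\lceil\frac{\mu_0}{\eta M^2}\Big\rceil,\qquad \delta=4\gamma\bar\epsilon+2\rho.$$

Then $2\le k\le n<T/2$ and $n/k\le2m$. Also $\eta k\le2\mu_0/G^2$ and $\mu_0/M^2\le\eta n\le2\mu_0/M^2$. The definition of $\omega$ therefore gives

$$\frac{\omega(n)}{\eta n}\le54E,\qquad \frac{MG}{\mu_0}\,\omega(k)\le76E. \tag{14}$$

**Comparing the two windows.** Let $\bar g_j=\frac1j\sum_{t=T-j+1}^Tg_p(\lambda(t))$. Averaging (11) gives, for every $w\succeq0$,

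$$\frac1j\sum_{t=T-j}^{T-1}L(f(t),w)\le\bar g_j+\delta+\frac{\|\lambda(T-j)-w\|^2-\|\lambda(T)-w\|^2}{2\eta j}. \tag{15}$$

The choice $w=\lambda(T-j)$ shows that $g_p(\lambda(T-j))\le\bar g_j+\delta$. Hence $\bar g_{j+1}\le\bar g_j+\delta/(j+1)$.

Let $\bar\lambda$ be the average of $\lambda(T-k+1),\dots,\lambda(T)$. By concavity of $g_p$ and (4),

$$\bar g_n\le\bar g_k+\delta\log(2m)\le g_u(\bar\lambda)+\bar\epsilon+\delta\log(2m).$$

**The last model is close to the recent models.** Apply (15) with $j=n$ and $w=\bar\lambda$. Lemma A.4 gives $\|\lambda(T-n)-\bar\lambda\|\le\omega(n)$. By (4) and (14),

$$\begin{aligned}\frac{M^2}n\sum_{t=T-n}^{T-1}\|f(t)-\phi(\bar\lambda)\|^2&\le\frac{2M^2}{\mu_0}\Big(\bar\epsilon+\delta\big(1+\log(2m)\big)\Big)+\frac{M^2\omega(n)^2}{\mu_0\eta n}\\&\le10E^2+2(54E)^2\le(77E)^2.\end{aligned}$$

Lemma A.4 also gives $\|\lambda(T)-\bar\lambda\|\le\omega(k)$. By (4), (6) and (14),

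$$M\|f(T)-\phi(\bar\lambda)\|\le M\sqrt{2(\bar\epsilon+\rho)/\mu_0}+\frac{MG}{\mu_0}\omega(k)\le78E.$$

The triangle and Cauchy–Schwarz inequalities, together with Lipschitz continuity, now give

$$\ell_i(f(T))\le\frac1n\sum_{t=T-n}^{T-1}\ell_i(f(t))+155E,\qquad i=0,\dots,m. \tag{16}$$

**The recent models are good on average.** For $i\ge1$, the update implies $\eta\ell_i(f(t))\le\lambda_i(t+1)-\lambda_i(t)$. The average in (16) is thus at most $\omega(n)/(\eta n)\le54E$, which proves the feasibility bound.

For $i=0$, apply (15) with $j=n$ and $w=0$. Weak duality gives $\bar g_n\le P_p^\star$, and $\|\lambda(T-n)\|^2-\|\lambda(T)\|^2\le2\Lambda\omega(n)$. The average in (16) is thus at most $P_p^\star+\delta+54\Lambda E$, which proves the objective bound. ∎

### A.10 Proof of Lemma 4.1: Size of the multipliers

Let $d(\lambda)$ be the distance to the compact convex set $\arg\max g_u$, and write $d_t=d(\lambda(t))$. The continuous function $P_u^\star-g_u$ has a positive minimum on $\{\lambda\succeq0:d(\lambda)=\zeta\}$. By concavity of $g_u$, there is therefore $c>0$ such that

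$$P_u^\star-g_u(\lambda)\ge c\,d(\lambda)\qquad\text{whenever }d(\lambda)\ge\zeta.$$

The model $f(t)$ minimizes the Lagrangian over $\mathcal F$ to within $\rho_t=\rho+\epsilon(\lambda(t))$. Since $\|\lambda(t)\|_1\le\max\|\lambda_u^\star\|_1+\sqrt m\,d_t$, small enough $\nu$ and $\rho$ ensure $4\rho_t\le c\,d_t+c\zeta/2$ for all $t$.

Apply (11) to the class $\mathcal F$, with oracle error $\rho_t$ and with $w$ the maximizer of $g_u$ nearest to $\lambda(t)$. If $d_{t+1}\ge\zeta$, this gives

$$d_{t+1}^2+2\eta c\,d_{t+1}\le d_t^2+\eta c\,d_t+\eta c\zeta/2.$$

So at each step, either $d_{t+1}<\zeta$, or the nonnegative quantity $d_t^2+\eta c\,d_t$ decreases by at least $\eta c\zeta/2$. The distance must therefore fall below $\zeta$. Once it does, both alternatives keep it below $\zeta$. ∎
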